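# Parameter-Free Fixed-Point Algorithms with Sharp Residual Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-Dinh, Anh and Tien recently gave a Halpern method that converges linearly on a $\rho$-contraction without knowing $\rho$, with a constant of order $(1-\rho)^{-2}$. We show that parameter-free methods can recover the sharp bounds of methods tuned to $\rho$, including their leading constants. Our first algorithm works in any normed space. For all $\rho\in(0,1]$, it meets the minimax-optimal Halpern bound of Bravo, Cominetti and Lee within a factor $1+\frac1{k+2}$ at iteration $k$, and with no loss after $4\rho/(1-\rho)$ iterations. Its worst factor, $4/3$, is best possible. Our second algorithm works in Hilbert spaces. It meets the exact minimax bound of Park and Ryu within a factor $1+\mathcal O(e^{-(1-\rho)k})$, with an absolute implied constant. Each algorithm evaluates the mapping once per iteration, stores a fixed number of vectors, and needs only a starting point.

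## 1. Introduction

The best worst-case guarantees for fixed-point iterations come from Halpern's scheme [6] with coefficients computed from the Lipschitz constant $\rho$ of the mapping [3, 11]. This constant is rarely available. Often one cannot even tell whether it is below one.

**(a) Motivation and research question.** Tran-Dinh, Anh and Tien [15, Theorem 2] constructed a Halpern method that does not use $\rho$. For a $\rho$-contraction $T$ on a Hilbert space, it satisfies
$$
\|x^k-T(x^k)\|\le C_\rho\,\rho^k\|x^0-T(x^0)\|,\qquad C_\rho:=\frac{1-\rho+2\rho^2}{(1-\rho)^2}. \tag{1}
$$
When expressed through the initial distance to the solution, (1) exceeds the optimal bound by a factor of order $(1-\rho)^{-3}$ for large $k$. It gives nothing at $\rho=1$. We therefore ask:

> *Can a method that is not given $\rho$ match the optimal tuned bounds with leading constant one?*

**(b) Problem statement.** Let $\mathcal C$ be a nonempty convex subset of a normed space, and let $T:\mathcal C\to\mathcal C$ be $\rho$-Lipschitz for an unknown $\rho\in(0,1]$. We consider the problem
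$$
\text{Find } x^\star\in\mathcal C \text{ such that } x^\star=T(x^\star), \tag{FP}
$$
and measure progress by the residual $r^k:=x^k-T(x^k)$.

There are two benchmarks, both recalled in Section 2. In normed spaces, the best Halpern iteration guarantees $\|r^k\|\le\kappa R_k(\rho)$, where $\kappa$ bounds $\|x^0-T(x^i)\|$ along the run [3]. In Hilbert spaces, the best deterministic method guarantees $\|r^k\|\le P_k(\rho)\|x^0-x^\star\|$ [11].

**(c) Our contributions.**

1. In any normed space, Algorithm 1 satisfies
$$\|r^k\|\le\Big(1+\frac1{k+2}\Big)\kappa R_k(\rho)\qquad(k\ge1).$$
The extra factor disappears once $k+3\ge4\rho/(1-\rho)$ (Theorem 3). Its largest value, $4/3$, cannot be lowered (Proposition 1). In particular, $C_\rho$ in (1) can be replaced by $\min\{e^2,(1-\rho)^{-1}\}$.
2. In a Hilbert space, Algorithm 2 satisfies
$$\|r^k\|\le\big(1+Me^{-(1-\rho)k}\big)P_k(\rho)\|x^0-x^\star\|$$
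for an absolute constant $M$ (Theorem 4). For every $\rho<1$ and every sufficiently small tolerance, it needs at most one more evaluation than the worst-case optimal method that knows $\rho$.
3. If $T$ is nonexpansive, and contractive only near a fixed point, Algorithm 1 turns into the Banach–Picard iteration after an explicit number of steps (Corollary 2).

***Discussion.*** The two results have different limits. The bound $R_k$ is optimal among Halpern iterations, but not among all methods. Lee, Woo and Ryu [8] lower it slightly using both $\rho$ and the horizon, and we do not match that refinement.

The bound $P_k$ is optimal among all deterministic methods, but our value of $M$ is very large. Theorem 4 is therefore sharp only when $(1-\rho)k$ is large. Whether the factor in Hilbert spaces can be $1+o(1)$ as $k\to\infty$, uniformly in $\rho$, remains open. The paper is theoretical and reports no experiments.

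**(d) Related work.** For nonexpansive mappings, the $\mathcal O(1/k)$ rate of Halpern's iteration was proved in [12] and made sharp in [4, 10]. The contractive case is treated in [3, 11]. Schemes with a Halpern phase followed by a Banach–Picard phase appear in [3, 19]. They use $\rho$, as does the adaptive variant in [3].

Apart from [15], the closest parameter-free result is due to Diakonikolas [5]. Her method works in normed spaces and, unless $\rho$ is very small, is optimal up to a constant factor in the *number of evaluations*. Such a factor changes the exponent of the linear rate. Adaptive rules in Hilbert spaces are studied in [7, 13, 18], and [13, 18] obtain linear convergence under strong monotonicity. To our knowledge, none of these works recovers the sharp constants for unknown $\rho$. We credit the individual ingredients of our algorithms where they are introduced.

**(e) Paper organization.** Section 2 states the benchmarks and a lower bound. Sections 3 and 4 treat normed and Hilbert spaces, respectively. Section 5 covers locally contractive mappings.

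## 2. Background and Preliminary Results

### 2.1 Notation and basic concepts

We write $t^k:=T(x^k)$ and $r^k:=x^k-t^k$, and set
$$
\kappa_k:=\max_{0\le i\le k}\|x^0-t^i\|,\qquad D:=\|x^0-x^\star\|,
$$
the latter when a fixed point $x^\star$ is given. We also use the sequence
$$
\delta_0:=1,\qquad \delta_k:=\delta_{k-1}-\tfrac12\delta_{k-1}^2 .
$$
The numbers $1-\delta_k$ are the optimal Halpern coefficients of [4] for $\rho=1$. Direct calculation gives
$$
(1-\delta_{k-1})^2=1-2\delta_k,\qquad \delta_k\ge\tfrac12\delta_{k-1},\qquad \tfrac12\le\frac1{\delta_k}-\frac1{\delta_{k-1}}\le1. \tag{2}
$$

### 2.2 Sharp bounds for a known contraction factor

Halpern's iteration is
$$
x^{k}=(1-\beta_k)x^0+\beta_kT(x^{k-1}),\qquad \beta_k\in[0,1]. \tag{HP}
$$
Define $R_k=R_k(\rho)$ by
$$
R_0:=1,\qquad R_k:=\min_{0\le\beta\le1}\big\{1-\beta+\rho\beta(\beta-1+R_{k-1})\big\}. \tag{3}
$$

**Theorem 1** ([3, Propositions 1, 2, 4 and Theorem 3]). *With the minimizers in (3) as coefficients, (HP) satisfies $\|r^k\|\le\kappa R_k$ whenever $\kappa\ge\sup_i\kappa_i$. No prescribed sequence $\{\beta_k\}$ has a smaller worst-case bound over $\rho$-Lipschitz mappings in normed spaces. Moreover,*
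$$
R_k\sum_{i=0}^k\rho^i\le e^2\rho^k. \tag{4}
$$

For Hilbert spaces, put
$$
\tau_k^\star:=\sum_{i=0}^k\rho^{2i},\qquad P_k=P_k(\rho):=\frac{(1+\rho)\rho^k}{\sum_{i=0}^k\rho^i}=\frac{(1+\rho^{k+1})\rho^k}{\tau_k^\star}.
$$
Note that $P_k\ge\rho^k/\tau^\star_k\ge(1-\rho^2)\rho^k$.

**Theorem 2** ([11, Corollary 3.3 and Section 4]). *In a Hilbert space, (HP) with $\beta_k=\tau^\star_{k-1}/\tau^\star_k$ satisfies $\|r^k\|\le P_kD$. In sufficiently high dimension, no deterministic method that computes $x^k$ from $k$ evaluations of $T$ has a smaller worst-case bound.*

We need the following properties of $R_k$.

**Lemma 1.** *Let $\rho\in(0,1]$ and $k\ge1$. Then:*

- (i) $0<R_k\le\frac4{k+4}$.
- (ii) $R_k\le\rho R_{k-1}\le(1+\frac1{k+2})R_k$, *and $R_k=\rho R_{k-1}$ if $(k+3)(1-\rho)\ge4\rho$.*
- (iii) $R_k\ge1-(1-\delta_k)^2/\rho$.
- (iv) $R_k\ge\min\{\delta_k,\rho R_{k-1}\}$.

*Proof.* Write $R:=R_{k-1}$ and assume inductively that $R\in(0,1]$. The minimum in (3) is attained at $\beta=1-\lambda$, where
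$$
\lambda:=\tfrac12\max\{0,R+1-1/\rho\}\le R/2,
$$
and its value is $R_k=\rho(R-\lambda^2)$. Hence $\rho R(1-R/4)\le R_k\le\rho R$.

Taking $\beta=1-R/2$ in (3) gives $R_k\le R-R^2/4$, so $1/R_k\ge1/R+1/4$. This proves (i). Since $R\le4/(k+3)$, the two inequalities in (ii) follow, and $\lambda=0$ when $4/(k+3)\le1/\rho-1$.

Inequality (iii) is an equality at $k=0$. If it holds at $k-1$, then by (2) the objective in (3) is at least
$$
1+\rho\beta^2-2\beta(1-\delta_k)\ge1-(1-\delta_k)^2/\rho .
$$

For (iv), if $\lambda=0$ then $R_k=\rho R$. If $\lambda>0$, then $R_k=1-\rho(1-\lambda)^2>1-\rho$. This gives $R_k\ge\delta_k$ when $\delta_k\le1-\rho$. When $\delta_k>1-\rho$, the same inequality follows from (iii). ∎

### 2.3 A lower bound for parameter-free methods

Neither benchmark can be met at every iteration without knowing $\rho$.

**Proposition 1.** *Consider a deterministic method on $\mathbb R$ that computes $x^1$ from $x^0$ and $T(x^0)$ only. If $\|r^1\|\le c\,\kappa_1R_1(\rho)$ for all $\rho\in(0,1]$ and all $\rho$-Lipschitz $T$, then $c\ge4/3$. If instead $\|r^1\|\le c\,P_1(\rho)D$ for all such $T$ with a fixed point, then $c\ge2$.*

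*Proof.* Let $x^0=0$. The mapping $T\equiv1$ is $\rho$-Lipschitz for every $\rho>0$, and both benchmarks tend to zero with $\rho$. So the method must choose $x^1=1$ after seeing $T(0)=1$. It makes the same choice for $T(x)=1-x$. For this mapping, $\|r^1\|=1$, while $\kappa_1R_1(1)=3/4$ and $P_1(1)D=1/2$. ∎

## 3. Main Result 1: A Parameter-Free Halpern Method in Normed Spaces

### 3.1 The derivation of the algorithm

The optimal coefficients in Theorem 1 are $\min\{1,(1-\delta_k)/\rho\}$ [3, Proposition 2]. Although they depend on $\rho$, the bound $\delta_k\kappa$ that they produce for $\|t^k-t^{k-1}\|$ during the Halpern phase does not. We therefore prescribe a bound on the step length and take the largest coefficient that respects it.

We start with one Banach–Picard step and allow the anchor to move:
$$
x^k=(1-\beta_k)u^k+\beta_kt^{k-1}. \tag{5}
$$
If the anchor is kept, then
$$
x^{k+1}-x^k=\beta_k(t^k-t^{k-1})+(\beta_{k+1}-\beta_k)(t^k-u^k). \tag{6}
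$$
If $T$ contracts less than it did earlier, the coefficient may have to decrease. In that case we transfer the released weight on $t^{k-1}$ to the anchor:
$$
u^{k+1}:=\frac{(1-\beta_k)u^k+(\beta_k-\beta_{k+1})t^{k-1}}{1-\beta_{k+1}}. \tag{7}
$$
Substituting (7) into (5) gives
$$
x^{k+1}-x^k=\beta_{k+1}(t^k-t^{k-1}). \tag{8}
$$
Unlike (6), this has no term that charges for the change of coefficient.

A step of the form (8) is a dual-Halpern step [8, 16]. Moving anchors were used for minimax problems in [1]. The running maximum $\kappa_k$ comes from the adaptive scheme in [3].

### 3.2 The full algorithm

> **Algorithm 1** (Halpern method with a step-length cap)
>
> **Initialization.** Choose $x^0\in\mathcal C$. Set $x^1:=u^1:=T(x^0)$ and $\beta_1:=1$.
>
> **For $k=1,2,\dots$:**
>
> 1. Evaluate $t^k$, update $\delta_k$ and $\kappa_k$, and set $c_k:=\|t^k-t^{k-1}\|$ and $s_k:=\|t^k-u^k\|$.
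> 2. If $\beta_kc_k\le\delta_k\kappa_k$, set $u^{k+1}:=u^k$. Let $\beta_{k+1}$ be the largest $\beta\in[\beta_k,1]$ with $\beta_kc_k+(\beta-\beta_k)s_k\le\delta_k\kappa_k$.
> 3. Otherwise, set $\beta_{k+1}:=\delta_k\kappa_k/c_k$ and define $u^{k+1}$ by (7).
> 4. Set $x^{k+1}:=(1-\beta_{k+1})u^{k+1}+\beta_{k+1}t^k$.

Step 2 solves one linear inequality, so an iteration costs one evaluation of $T$ and three norms. The algorithm never forms an estimate of $\rho$.

### 3.3 Convergence analysis

The first lemma extends an observation of [3, Lemma 1] to a moving anchor.

**Lemma 2.** *For all $k\ge0$,*
$$
\|x^{k+1}-x^k\|\le\delta_k\kappa_k,\qquad c_{k+1}\le\rho\delta_k\kappa_k,\qquad s_{k+1}\le\rho\kappa_k .
$$

*Proof.* The first inequality is an equality for $k=0$. For $k\ge1$, it follows from (6) in Step 2 and from (8) in Step 3. The second follows by Lipschitz continuity.

All updates are convex combinations, so $u^{k+1},x^{k+1}\in\operatorname{conv}\{t^0,\dots,t^k\}$. We claim that $K_k:=\operatorname{conv}\{x^0,t^0,\dots,t^k\}$ has diameter $\kappa_k$. This is clear for $k=0$. If it holds for $k$, then $x^0,\dots,x^{k+1}\in K_k$ gives
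$$
\|t^{k+1}-t^i\|\le\rho\kappa_k\qquad(0\le i\le k).
$$
This proves the claim for $k+1$. Since $u^{k+1}$ is a convex combination of $t^0,\dots,t^k$, it also proves $s_{k+1}\le\rho\kappa_k$. ∎

The cap keeps the coefficients at least as large as the optimal tuned ones, shifted by one index.

**Lemma 3.** *For all $k\ge0$, if $\beta_{k+1}<1$, then $\rho\beta_{k+1}\ge1-\delta_k$.*

*Proof.* We use induction. There is nothing to prove for $k=0$. Let $k\ge1$ and $\beta_{k+1}<1$. Then $\kappa_k>0$, since otherwise all coefficients so far would equal one.

If Step 3 is used, Lemma 2 and (2) give
$$
\rho\beta_{k+1}\ge\frac{\delta_k}{\delta_{k-1}}=1-\frac{\delta_{k-1}}2\ge1-\delta_k .
$$

If Step 2 is used, then $\beta_k\le\beta_{k+1}<1$, so $\rho\beta_k\ge1-\delta_{k-1}$. The constraint in Step 2 holds with equality. Dividing it by $\kappa_k$ and using Lemma 2, we get
$$
\delta_k\le\rho\beta_k\delta_{k-1}+\rho(\beta_{k+1}-\beta_k).
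$$
Therefore
$$
\rho\beta_{k+1}\ge\delta_k+\rho\beta_k(1-\delta_{k-1})\ge\delta_k+(1-\delta_{k-1})^2=1-\delta_k. \qquad∎
$$

**Theorem 3.** *Let $\mathcal C$ be a convex subset of a normed space, and let $T:\mathcal C\to\mathcal C$ be $\rho$-Lipschitz with $\rho\in(0,1]$. For all $k\ge1$, Algorithm 1 satisfies*
$$
\|x^k-T(x^k)\|\le\rho\,\kappa_{k-1}R_{k-1}(\rho)\le\Big(1+\frac1{k+2}\Big)\kappa_{k-1}R_k(\rho). \tag{9}
$$
*If $(k+3)(1-\rho)\ge4\rho$, then $\|x^k-T(x^k)\|\le\kappa_{k-1}R_k(\rho)$.*

*Proof.* By Lemma 1(ii), it suffices to prove $\|r^{k+1}\|\le\rho\kappa_kR_k$ for all $k\ge0$. For $k=0$, we have $\|r^1\|=c_1\le\rho\kappa_0$. Let $k\ge1$ and assume the claim for $k-1$.

Suppose first that $\beta_{k+1}<1$. By (5),
$$
r^{k+1}=(1-\beta_{k+1})(u^{k+1}-t^{k+1})+\beta_{k+1}(t^k-t^{k+1}).
$$
Lemmas 2, 3 and 1(iii), in this order, give
$$
\|r^{k+1}\|\le\rho\kappa_k\big[1-\beta_{k+1}(1-\delta_k)\big]\le\rho\kappa_k\Big[1-\frac{(1-\delta_k)^2}\rho\Big]\le\rho\kappa_kR_k .
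$$

Suppose now that $\beta_{k+1}=1$. Then $x^{k+1}=t^k$, so $\|r^{k+1}\|\le\rho\|r^k\|$ and $\|r^k\|=\|x^{k+1}-x^k\|$. Lemma 2, the induction hypothesis and Lemma 1(iv) yield
$$
\|r^k\|\le\kappa_k\min\{\delta_k,\rho R_{k-1}\}\le\kappa_kR_k. \qquad∎
$$

The next corollary puts the result in the form used in [15].

**Corollary 1.** *Under the assumptions of Theorem 3, for all $k\ge1$,*
$$
\|r^k\|\le\min\Big\{e^2,\frac1{1-\rho}\Big\}\rho^k\|r^0\| .
$$
*If $x^\star$ is a fixed point, then also $\|r^k\|\le10P_kD$ and $\|x^k-x^\star\|\le21\rho^kD$.*

*Proof.* Since $\|x^0-t^k\|\le\|r^0\|+\rho\kappa_{k-1}$, induction gives $\kappa_k\le\|r^0\|\sum_{i=0}^k\rho^i$. The first bound follows from (9), (4) and $R_k\le\rho^k$.

By convexity, all iterates satisfy $\|x^k-x^\star\|\le D$, so $\kappa_k\le(1+\rho)D$. The second bound follows from (9), (4) and $\frac43e^2<10$.

The third bound is immediate if $\rho^k\ge1/21$. Otherwise,
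$$
\|x^k-x^\star\|\le\frac{\|r^k\|}{1-\rho}\le\frac{20\rho^kD}{1-\rho^{k+1}}\le21\rho^kD. \qquad∎
$$

## 4. Main Result 2: A Parameter-Free Nesterov-Type Method in Hilbert Spaces

In this section $T$ acts on a real Hilbert space $\mathcal H$. Our aim is to replace the factor $10$ in Corollary 1 by a factor that tends to one.

### 4.1 The derivation of the algorithm

The method of Theorem 2 reads $\tau^\star_kx^k=\rho^{2k}x^0+\tau^\star_{k-1}t^{k-1}$. As in [14, 15], we eliminate $x^0$ between two consecutive steps. With $\tau_k=\tau_k^\star$, the result is
$$
\tau_{k+1}x^{k+1}-(\tau_{k+1}-1)x^k=\tau_kt^k-(\tau_k-1)t^{k-1}=:p^{k+1}. \tag{10}
$$
Here $\rho$ enters only through the recursion $\tau_{k+1}=1+\rho^2\tau_k$. In that recursion, we replace $\rho$ by the largest secant ratio seen so far, an estimate also used in [15].

The two sides of (10) have the same form. Because of this, $\{p^k\}$ obeys the Banach–Picard error bound however much $\rho$ is underestimated.

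### 4.2 The full algorithm

> **Algorithm 2** (Parameter-free three-term method)
>
> **Initialization.** Choose $x^0\in\mathcal H$. Set $p^0:=x^0$, $x^1:=p^1:=T(x^0)$, $\tau_0:=\tau_1:=1$ and $\sigma_0:=0$.
>
> **For $k=1,2,\dots$:**
>
> 1. Evaluate $t^k$ and set $\sigma_k:=\max\big\{\sigma_{k-1},\ \|t^k-t^{k-1}\|/\|x^k-x^{k-1}\|\big\}$, where $0/0:=0$.
> 2. Set $p^{k+1}:=t^k+(\tau_k-1)(t^k-t^{k-1})$ and $\tau_{k+1}:=1+\sigma_k^2\tau_k$.
> 3. Set $x^{k+1}:=x^k+(p^{k+1}-x^k)/\tau_{k+1}$.

With $t^{-1}:=t^0$, both (10) and $\tau_{k+1}=1+\sigma_k^2\tau_k$ hold for all $k\ge0$. Since $\sigma_k$ is nondecreasing and at most $\rho$, induction gives
$$
1\le\tau_k\le\tau_{k+1}\le2\tau_k,\qquad \tau_k\le\tau_k^\star,\qquad(1-\rho^2)\tau_k\le1. \tag{11}
$$

### 4.3 Convergence analysis

The case $D=0$ is trivial. By translating and scaling, we assume in the lemmas and proofs of this subsection that $x^\star=0$ and $\|x^0\|=1$. Define
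$$
\eta_k:=1-\frac{\sigma_k^2}{\rho^2},\qquad \psi_k:=1-(1-\rho^2)\tau_k,\qquad v^k:=x^k-x^{k+1}.
$$
Both $\eta_k$ and $\psi_k$ lie in $[0,1]$, and $\eta_k$ is nonincreasing. Set
$$
G_k:=\rho^2\|x^k\|^2-\|t^k\|^2\ge0,\qquad \mathcal L_k:=\|p^{k+1}\|^2+\tau_kG_k,\qquad \ell_k:=\frac{\sqrt{\mathcal L_k}}{\rho^{k+1}}.
$$
Related energy functions appear in [2, 17]. The first lemma is also similar in spirit to the weighted off-by-one inequalities of [9].

The idea is that underestimating $\rho$ leaves $\tau_k$ too small, but also makes $\ell_k$ decrease. We show that this gain eventually covers the loss.

**Lemma 4.** *We have $\ell_0=1$ and, for all $k\ge0$,*
$$
\ell_{k+1}^2\le\ell_k^2-\eta_{k+1}(1-\eta_k)(1-\psi_k)\Big(\frac{\tau_{k+1}\|v^k\|}{\rho^k}\Big)^2. \tag{12}
$$
*Moreover, $\|p^k\|\le\rho^k$ and $\|x^k\|\le2\rho^k$.*

*Proof.* Clearly $\mathcal L_0=\rho^2$. Put $\tau:=\tau_{k+1}$. By (10),
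$$
p^{k+1}=\tau x^{k+1}-(\tau-1)x^k,\qquad p^{k+2}=\tau t^{k+1}-(\tau-1)t^k .
$$
Apply to both vectors the identity
$$
\|\tau a-(\tau-1)b\|^2=\tau\|a\|^2-(\tau-1)\|b\|^2+\tau(\tau-1)\|a-b\|^2 .
$$
Since $\|t^{k+1}-t^k\|\le\sigma_{k+1}\|v^k\|$, we obtain
$$
\rho^2\|p^{k+1}\|^2-\|p^{k+2}\|^2\ge\tau G_{k+1}-(\tau-1)G_k+\rho^2\eta_{k+1}\tau(\tau-1)\|v^k\|^2 .
$$
As $\tau-1\le\rho^2\tau_k$ and $G_k\ge0$, this implies
$$
\mathcal L_{k+1}\le\rho^2\mathcal L_k-\rho^2\eta_{k+1}\tau(\tau-1)\|v^k\|^2 .
$$
Divide by $\rho^{2k+4}$. Then (12) follows, because (11) gives
$$
\frac{\tau-1}{\rho^2\tau}=(1-\eta_k)\frac{\tau_k}{\tau}\ge(1-\eta_k)(1-\psi_k).
$$

In particular $\ell_k\le1$, so $\|p^{k+1}\|\le\rho^{k+1}$. Finally, suppose that $\|x^k\|\le2\rho^k$. The point $x^{k+1}$ is a convex combination of $x^k$ and $p^{k+1}$, with weight $1/\tau\ge1-\rho^2$ on the latter. Hence
$$
\|x^{k+1}\|\le2\rho^{k+2}+(1-\rho^2)\rho^{k+1}\le2\rho^{k+1}. \qquad∎
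$$

The accumulated effect of underestimating $\rho$ is measured by
$$
\xi_0:=\rho,\qquad \xi_{k+1}:=\rho\big[(1-\eta_k)\xi_k+\eta_k\big]\in[0,1]. \tag{13}
$$

**Lemma 5.** *For all $k\ge0$, we have $\psi_k\le\xi_k$ and*
$$
\tau_k\|r^k\|\le(\ell_k+\xi_k)\rho^k\le2\rho^k,\qquad(\ell_k-5\xi_k)\rho^k\le\tau_{k+1}\|v^k\|\le3\rho^k. \tag{14}
$$

*Proof.* Let $z^k:=p^{k+1}-\tau_k(t^k-\rho^2x^k)$. Then $z^0=\rho^2x^0$ and $\psi_0=\rho^2$. From (10) and the recursion for $\tau_k$,
$$
z^{k+1}=\rho^2\big[(1-\eta_k)z^k+\eta_kp^{k+1}\big],\qquad\psi_{k+1}=\rho^2\big[(1-\eta_k)\psi_k+\eta_k\big].
$$
Induction with Lemma 4 and (13) gives $\|z^k\|\le\rho^{k+1}\xi_k$ and $\psi_k\le\xi_k$.

Expanding squares shows that $\rho^2\|r^k\|^2=\|t^k-\rho^2x^k\|^2+(1-\rho^2)G_k$. Multiplying by $\tau_k^2$, we get
$$
(\rho\tau_k\|r^k\|)^2=\|p^{k+1}-z^k\|^2+(1-\psi_k)\tau_kG_k .
$$
Let $A:=\big(\|p^{k+1}\|^2+(1-\psi_k)\tau_kG_k\big)^{1/2}$. The triangle inequality in $\mathcal H\times\mathbb R$ gives $\big|\rho\tau_k\|r^k\|-A\big|\le\|z^k\|$. Also, $(1-\psi_k)\sqrt{\mathcal L_k}\le A\le\sqrt{\mathcal L_k}$. Therefore
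$$
(\ell_k-2\xi_k)\rho^k\le\tau_k\|r^k\|\le(\ell_k+\xi_k)\rho^k .
$$
The bounds on $v^k$ now follow from Lemma 4 and the identities
$$
\tau_{k+1}v^k=x^k-p^{k+1}=\tau_kr^k+\psi_kx^k-z^k. \qquad∎
$$

Lemma 5 is weak when $\tau_k$ is much smaller than $\tau_k^\star$. In that situation $T$ has contracted strongly along the trajectory, and the next estimate applies.

**Lemma 6.** *For $1\le j\le k$,*
$$
\|r^k\|\le192\,\frac{\tau_k}{\tau_j^2}\,\rho^k\exp\Big(-\frac12\sum_{i=j+1}^k\eta_i\Big).
$$

*Proof.* If $\sigma_1=0$, then $x^1$ is a fixed point and all later iterates equal $x^1$. So assume $\sigma_1>0$.

Put $w^i:=x^{i+1}-t^i$, so that $r^i=v^i+w^i$. For $i\ge1$, put $d^i:=t^{i-1}-t^i$. Then $r^i=w^{i-1}+d^i$ and $\|d^i\|\le\sigma_i\|v^{i-1}\|$. By (10),
$$
\tau_{i+1}v^i=w^{i-1}+\tau_id^i,\qquad\tau_{i+1}w^i=(\tau_{i+1}-1)w^{i-1}+(\tau_{i+1}-\tau_i)d^i. \tag{15}
$$
Let $N_i:=\|v^i\|+(1+1/\sigma_i)\|w^i\|$, which is at least $\|r^i\|$. For $i\ge2$, taking norms in (15) gives
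$$
N_i\le\Big(\sigma_i+1-\frac{\tau_i}{\tau_{i+1}}\Big)\|v^{i-1}\|+\Big(1+\frac{\sigma_i\tau_i}{\tau_{i+1}}\Big)\|w^{i-1}\|\le\sigma_i(1+g_i)N_{i-1},
$$
where $g_i:=\frac{\tau_{i+1}-\tau_i}{\sigma_i\tau_{i+1}}$. The last step uses $1+\sigma_i\le\sigma_i(1+1/\sigma_{i-1})$.

Since $\sigma_i^2\tau_{i+1}\ge\tau_{i+1}-1$, we have
$$
g_i\le\int_{\tau_i}^{\tau_{i+1}}\frac{ds}{\sqrt{s(s-1)}}=\log\frac{h(\tau_{i+1})}{h(\tau_i)},\qquad h(s):=(\sqrt s+\sqrt{s-1})^2\in[s,4s].
$$
With (11), this yields
$$
N_k\le8\,\frac{\tau_k}{\tau_j}\,N_j\prod_{i=j+1}^k\sigma_i. \tag{16}
$$

It remains to bound $N_j$. By (14),
$$
\|v^i\|+\|w^i\|\le2\|v^i\|+\|r^i\|\le8\rho^i/\tau_i\qquad(i\ge0).
$$
Both coefficients on the right of the second identity in (15) are at most $\sigma_i^2\tau_{i+1}$. Hence
$$
\|w^j\|/\sigma_j\le\sigma_j\big(\|w^{j-1}\|+\|v^{j-1}\|\big)\le16\rho^j/\tau_j .
$$
Thus $N_j\le24\rho^j/\tau_j$. Insert this and $\sigma_i\le\rho e^{-\eta_i/2}$ into (16). ∎

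**Lemma 7.** *Let $k\ge1$ and $n:=\min\{k,\lfloor1/(1-\rho)\rfloor\}$, with $n:=k$ if $\rho=1$. Then $\tau_k^\star\le2n$. If $\|r^k\|>\rho^k/(2n)$, then*
$$
\tau_n\ge e^{-12}n\qquad\text{and}\qquad\sum_{i=n+1}^k\eta_i\le62 .
$$

*Proof.* We have $\tau^\star_k\le\min\{k+1,1/(1-\rho)\}\le n+1\le2n$. Since $2\log768<14$, Lemma 6 and the hypothesis give
$$
\sum_{i=j+1}^k\eta_i\le14+4\log\frac n{\tau_j}\qquad(1\le j\le k). \tag{17}
$$
The second conclusion follows from the first by taking $j=n$. The first is trivial for $n=1$, so let $n\ge2$.

Let $j$ be the largest integer in $[1,n/2]$ with $j\eta_j\le8$. It exists because $\eta_1\le1$. Put $q:=\sigma_j^2$. For $i\ge j$ we have $\tau_{i+1}\ge1+q\tau_i$. Using $q^j\le1/(1+j(1-q))$, we get
$$
\tau_{2j}\ge\sum_{i=0}^{j-1}q^i\ge\frac j{1+j(1-q)} .
$$
Moreover, $1-q\le\eta_j+2(1-\rho)\le8/j+2/n\le9/j$. Hence $\tau_{2j}\ge j/10$.

By maximality, $\eta_i>8/i$ for $j<i\le n/2$. Applying (17) at the index $2j$ gives
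$$
8\log\frac n{6j}\le\sum_{2j<i\le n/2}\eta_i\le14+4\log\frac{10n}j .
$$
The first inequality also holds when the sum is empty, because its left side is then negative. It follows that $\log(n/j)\le9.4$. So $\log(n/\tau_n)\le\log(10n/j)<12$. ∎

**Theorem 4.** *Let $T:\mathcal H\to\mathcal H$ be $\rho$-Lipschitz with $\rho\in(0,1]$, let $x^\star$ be a fixed point, and let $D=\|x^0-x^\star\|$. Algorithm 2 has the following properties.*

- (i) *For all $k\ge0$, $\|p^k-x^\star\|\le\rho^kD$ and $\|x^k-x^\star\|\le2\rho^kD$.*
- (ii) *If $\rho<1$ and $k\ge k_\rho:=1000/(1-\rho)$, then*
$$
\|x^k-T(x^k)\|\le\big(1+\rho^{\,k-k_\rho}\big)(1-\rho^2)\rho^kD .
$$
- (iii) *There is an absolute constant $M$ such that, for all $k\ge0$,*
$$
\|x^k-T(x^k)\|\le\big(1+Me^{-(1-\rho)k}\big)P_k(\rho)\,D .
$$

*Proof.* Part (i) is contained in Lemma 4.

(ii) Put $\mu:=1-\rho$. We may assume that $\|r^k\|>(1-\rho^2)\rho^k$. In Lemma 7 we have $n=\lfloor1/\mu\rfloor$ and $1/(2n)\le\mu\le1-\rho^2$. Hence $\sum_{i=n+1}^k\eta_i\le62$.

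First, we show that $\xi_j$ and $\eta_j$ become small. By (13), for $a<b$,
$$
\xi_b\le\rho^{b-a}\xi_a+\sum_{i=a}^{b-1}\rho^{b-i}\eta_i\le\rho^{b-a}\xi_a+\frac1{\mu(b-a)}\sum_{i=a}^{b-1}\eta_i. \tag{18}
$$
The last step is Chebyshev's sum inequality, since $\rho^{b-i}$ increases with $i$ and $\eta_i$ is nonincreasing.

Let $m:=n+1+\lceil900/\mu\rceil$, so that $m+1\le904/\mu$. For $m\le j\le k$, apply (18) with $a=n+1$ and $b=j$, and use $\rho^{b-a}\le1/(\mu(b-a))$. Together with the monotonicity of $\eta_i$, this gives
$$
\xi_j\le\frac{63}{900}=0.07,\qquad\eta_j\le\frac{62}{j-n}\le0.07 .
$$

Next, we bound the gain in $\ell_k$. Our assumption and (14) give $1-\psi_k<\ell_k+\xi_k$. So $\ell_j\ge\ell_k>0.86$ for $m\le j\le k$. By (14) again, $\tau_{j+1}\|v^j\|\ge\rho^j/2$ for these $j$. Since $0.93^2/4>1/5$, inequality (12) yields
$$
\ell_{j+1}^2\le\ell_j^2-\tfrac15\eta_{j+1}\qquad(m\le j<k).
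$$
With $S:=\sum_{i=m+1}^{k-1}\eta_i$, we obtain $\ell_k^2\le1-S/5$, and therefore $\ell_k\le1-S/10$.

Finally, we compare this gain with the loss. Apply (18) with $a=m+1$ and $b=k$. As $\mu(k-m-1)\ge96$,
$$
\xi_k\le0.07\rho^{k-m-1}+S/96 .
$$
Thus $\ell_k-1+2\xi_k\le0.14\rho^{k-m-1}$. By Lemma 5,
$$
\frac{\|r^k\|}{(1-\rho^2)\rho^k}\le\frac{\ell_k+\xi_k}{1-\psi_k}\le1+\frac{\ell_k-1+2\xi_k}{1-\xi_k}\le1+\rho^{k-m-1}\le1+\rho^{\,k-k_\rho}.
$$

(iii) For $k=0$, we have $\|r^0\|\le1+\rho=P_0$. For $k\ge1$, Lemma 7 leaves two cases. Either $\|r^k\|\le\rho^k/(2n)\le P_k$, or $\tau_k\ge e^{-12}n$. In the second case, (14) gives
$$
\|r^k\|\le2e^{12}\rho^k/n\le4e^{12}P_k .
$$
With $M:=4e^{1012}$, this proves (iii) when $(1-\rho)k\le1000$. For larger $k$, use (ii), $\rho^{k-k_\rho}\le e^{1000-(1-\rho)k}$ and $(1-\rho^2)\rho^k\le P_k$. ∎

**Remark 1.** By Theorem 2, the leading constant in Theorem 4(ii) is optimal for every $\rho<1$. If $(1-\rho)k\ge1000+\log\frac1{1-\rho}$, then $\rho^{k-k_\rho}\le1-\rho$. Since $(2-\rho)\rho\le1$, part (ii) then gives
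$$
\|r^k\|\le P_{k-1}(\rho)D .
$$
From that point on, not knowing $\rho$ costs at most one evaluation.

**Remark 2.** We have not optimized the constants, which account for runs that reveal $\rho$ slowly. If $\sigma_1=\rho$, then $\xi_k=\rho^k$ and $\tau_k=\tau^\star_{k-1}$ for $k\ge1$. In this case (14) gives $\|r^k\|\le\rho P_{k-1}D$ from the first iteration.

## 5. Application to Locally Contractive Mappings

The authors of [15] list local contractivity among their motivations, but their guarantees assume a global contraction. Algorithm 1 exploits local contractivity without any modification.

**Corollary 2.** *Let $T:\mathcal C\to\mathcal C$ be nonexpansive with a fixed point $x^\star$. Suppose that $T$ is $q$-Lipschitz on $\mathcal B:=\{x\in\mathcal C:\|x-x^\star\|\le\Delta\}$, where $q\in(0,1)$ and $\Delta>0$. Put*
$$
j:=\Big\lceil\frac{\max\{2,8D/\Delta\}}{1-q}\Big\rceil,\qquad k_0:=j+\Big\lceil\frac7{1-q}\Big\rceil .
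$$
*Then, for all $k\ge k_0$, Algorithm 1 satisfies $x^{k+1}=T(x^k)$ and $\|x^k-x^\star\|\le\Delta q^{k-k_0}$.*

*Proof.* Write $\varepsilon:=1-q$. For $x\in\mathcal C\setminus\mathcal B$, let $y$ be the point of the segment $[x^\star,x]$ at distance $\Delta$ from $x^\star$. Then
$$
\|T(x)-x^\star\|\le\|x-y\|+q\Delta=\|x-x^\star\|-\varepsilon\Delta,
$$
so $\|x-T(x)\|\ge\varepsilon\Delta$. Theorem 3 with $\rho=1$ and Lemma 1(i) give $\|r^k\|\le8D/(k+3)$. Hence $x^k\in\mathcal B$ for all $k\ge j$. By (2), we also have $\delta_k\le2/(k+2)\le\varepsilon$ for $k\ge j$.

For $k>j$, Lemma 2 now gives $c_k\le q\delta_{k-1}\kappa_k$ and $s_k\le\kappa_k$. Thus
$$
\delta_k\kappa_k-\beta_kc_k\ge\delta_{k-1}\big(\varepsilon-\tfrac12\delta_{k-1}\big)\kappa_k\ge\tfrac12\varepsilon\delta_{k-1}\kappa_k .
$$
So Step 2 is used, and $\beta_{k+1}\ge\min\{1,\beta_k+\varepsilon\delta_{k-1}/2\}$.

By Lemma 3, $\beta_{j+1}\ge1-\delta_j$. By (2), $\delta_{j+i}\ge\delta_j/(1+i\varepsilon)$ for $i\ge0$. Therefore
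$$
\frac\varepsilon2\sum_{k=j+1}^{k_0}\delta_{k-1}\ge\frac{\delta_j}2\log\big(1+(k_0-j)\varepsilon\big)\ge\frac{\delta_j}2\log8>\delta_j .
$$
Hence $\beta_{k+1}=1$ for all $k\ge k_0$. The distance bound follows because these iterates lie in $\mathcal B$. ∎
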